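\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\hat{\varDelta}_2}

\title{The $\chi^2$-divergence and the Order of a Markov Chain:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baigorri, Gon\c{c}alves and Resende base their Markov chain order estimator on a
dichotomy. The empirical $\chi^2$-divergence is almost surely $O(\log\log n)$ for all
words at least as long as the order, and this fails for some word one letter shorter.
We give a short proof in which both halves are read from one formula. The only result
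quoted is that a nonnegative martingale is almost surely bounded. As a complement we
find the best constant in the theorem, and deduce that the estimator is strongly
consistent exactly when there are at least three states.
\end{abstract}

\section{Introduction}

A process $\mathbb{X}=\{X_t\}_{t\ge1}$ with values in a finite set $E$ is a Markov chain
of order $\kappa$ if the conditional law of $X_t$ given the past is a fixed function of
the last $\kappa$ symbols, and $\kappa$ is the least integer with this property.

Tests for the order go back to the 1950s; see T.W. Anderson \& L.A. Goodman \cite{AG}
and P. Billingsley \cite{Bill}. Strongly consistent estimators of penalized likelihood
type were studied by L. Finesso \cite{Fin}, I. Csisz\'ar \& P. Shields \cite{CS},
L.C. Zhao, C.C.Y. Dorea \& C.R. Gon\c{c}alves \cite{ZDG} and R. van Handel \cite{vH}.
Finesso bounded the likelihood ratio statistic of a fixed order by a multiple of
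$\log\log n$, and van Handel made the bound uniform over a growing range of orders by
empirical process methods.

A.R. Baigorri, C.R. Gon\c{c}alves \& P.A.A. Resende \cite{BGR} work with the
$\chi^2$-divergence instead. Their main theorem \cite[Theorem 3.3]{BGR} is
Theorem~\ref{main} below. Their argument passes to the chain of blocks and its
stationary distribution, and it calls on the ergodic theorem, the Law of the Iterated
Logarithm (LIL) for Markov chains \cite{MT}, Dorea's LIL for transition counts
\cite{Dorea} and a lemma of \cite{ZDG}. The two halves of the theorem are then treated
by separate computations of limits.

The proof given here needs none of these tools and computes no limiting frequency. A
single martingale estimate, proved in a few lines, controls the transition counts. The
same estimate shows that every word occurs a number of times of order $n$, and this
replaces the ergodic theory. One formula for the difference between observed and
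expected frequencies then gives both halves.

Two ingredients are borrowed. The counting martingale of Lemma~\ref{counts}, and the
cancellation in Case~I, are used by Y. Peres \& P. Shields \cite[Section 3]{PS}, whose
argument is the closest to ours. They work at the coarser scale $n^{3/4}$, which would
not give Theorem~\ref{main}, and they use the ergodic theorem for short words.
Lemma~\ref{mart} is classical, and we prove it by the method of mixtures; see
H. Robbins \& D. Siegmund \cite{RS} and, for countable mixtures of products like the
one used here, G. Shafer \& V. Vovk \cite[Chapter 5]{SV} and T. Sasai, K. Miyabe \&
A. Takemura \cite[Section 2]{SMT}.

Section~2 fixes the notation, and Section~3 contains the whole proof of the theorem.
Section~4 goes beyond the theorem: it finds the best constant and settles the
consistency of the estimator of \cite{BGR}.

\section{Word Counts and the $\chi^2$-divergence}

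\subsection{Definitions and Notations}

Let $E=\{1,\dots,m\}$ with $m\ge2$, and write $X_s^t=(X_s,\dots,X_t)$. As in
\cite{BGR}, the chain has order $\kappa$ and positive transition probabilities. Thus,
for some $\delta>0$,
\begin{equation}\label{pos}
P(X_t=j\mid X_1^{t-1})=p(j\mid X_{t-\kappa}^{t-1})\ge\delta,\qquad t>\kappa,\ j\in E.
\end{equation}
The law of $X_1^\kappa$ is arbitrary. For a word $w$ of length $|w|\ge\kappa$, we write
$p(j\mid w)$ for the transition probability from its last $\kappa$ letters. The number
of occurrences of $w$ in $X_1^n$ is $N(w)$, and $N(\emptyset)=n$ for the empty word.

\begin{definition}
For $\alpha\in E^\eta$, the observed frequencies\footnote{The final letter $j$ is
missing where \cite{BGR} defines the observed frequencies, but it is present in the
proof there.} and their margins are
\[
\bO_{ij}=N(i\,\alpha\,j),\qquad R_i=\sum_j\bO_{ij},\qquad C_j=\sum_i\bO_{ij},\qquad
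T=\sum_iR_i,
\]
and the expected frequencies are $\bE_{ij}=R_iC_j/T$. The statistic $\hD(\alpha)$ is $n$
times the $\chi^2$-divergence of $\bO/N(\alpha)$ from $\bE/N(\alpha)$, that is,
\begin{equation}\label{def}
\hD(\alpha)=\frac{n}{N(\alpha)}\,Q_n(\alpha),\qquad
Q_n(\alpha)=\sum_{i,j}\frac{(\bO_{ij}-\bE_{ij})^2}{\bE_{ij}}.
\end{equation}
\end{definition}

In \cite{BGR} this statistic is denoted by $\hD(P_{\bO_n^\alpha}\Vert P_{\bE_n^\alpha})$.
All denominators are eventually positive, by Lemma~\ref{counts}.

Put
\[
\ell_n=\log\log n,\qquad b_n=\sqrt{n\,\ell_n}.
\]
We write $x_n=O(y_n)$ if there is a \emph{nonrandom} constant $K$ such that, almost
surely (a.s.), $|x_n|\le Ky_n$ for all large $n$. We write $x_n\asymp y_n$ if
$x_n=O(y_n)$ and $y_n=O(x_n)$.

\section{Counting Martingales}

\begin{lemma}\label{mart}
If $\xi_1,\xi_2,\dots$ are martingale differences with $|\xi_t|\le1$, then
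$S_n=\xi_1+\dots+\xi_n=O(b_n)$.
\end{lemma}

\begin{proof}
For any $\theta>1$,
\[
W_n=\sum_{k\ge1}k^{-\theta}\prod_{t\le n}(1+\theta^{-k}\xi_t)
\]
is a nonnegative martingale, of mean $\sum_k k^{-\theta}<\infty$, so it is a.s.\ bounded.
Each term is at most the sum. Hence there is an a.s.\ finite $A$ with
\begin{equation}\label{mix}
\sum_{t\le n}\log(1+\theta^{-k}\xi_t)\le\theta\log k+A\qquad\text{for all }n,k\ge1.
\end{equation}
Take $\theta=2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
S_n\le2^{-k}n+2^k(2\log k+A).
\]
Choose $k$ with $2^{k-1}<\sqrt{n/\ell_n}\le2^k$. For large $n$ we have
$1\le k\le\log n$, so $S_n\le(5+o(1))\,b_n$. The same holds for $-S_n$.
\end{proof}

\begin{lemma}\label{counts}
Every word $w$ satisfies $N(w)\asymp n$. If $|w|\ge\kappa$ and $j\in E$, then
\begin{equation}\label{trans}
N(wj)=p(j\mid w)\,N(w)+O(b_n).
\end{equation}
\end{lemma}

\begin{proof}
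For any word $w$ and letter $j$, apply Lemma~\ref{mart} to
\[
\xi_t=\one\{X_{t-|w|}^{t-1}=w\}\,\Big(\one\{X_t=j\}-p(j\mid X_{t-\kappa}^{t-1})\Big),
\qquad t>\max(\kappa,|w|),
\]
with $\xi_t=0$ for smaller $t$. Up to a bounded error from the ends of the sample, $S_n$
is $N(wj)$ minus a sum of $N(w)$ transition probabilities. If $|w|\ge\kappa$ they all
equal $p(j\mid w)$, which gives (\ref{trans}). In every case they are at least $\delta$,
so $N(wj)\ge\delta N(w)-O(b_n)$. Since $N(\emptyset)=n$ and $b_n=o(n)$, induction on the
length gives $N(w)\asymp n$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{BGR}}]\label{main}
If $\eta\ge\kappa$, there is a constant ${\cal L}<\infty$ such that, for all
$\alpha\in E^\eta$,
\begin{equation}\label{one}
\boxed{\;P\left(\limsup_{n\to\infty}\frac{\hD(\alpha)}{2\log\log n}\le{\cal L}\right)=1.\;}
\end{equation}
If $\eta=\kappa-1$, some $\alpha\in E^\eta$ satisfies
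$p(j\mid i\alpha)\ne p(j\mid k\alpha)$ for some $i,j,k\in E$. Every such $\alpha$ has
$\hD(\alpha)\asymp n$, and in particular
\begin{equation}\label{two}
\boxed{\;P\left(\lim_{n\to\infty}\frac{\hD(\alpha)}{2\log\log n}=\infty\right)=1.\;}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{counts}, $N(\alpha)$ and all the $\bO_{ij}$ are $\asymp n$. Hence so are
$R_i$, $C_j$, $T$ and $\bE_{ij}$, and
\begin{equation}\label{size}
\hD(\alpha)\asymp\frac1n\sum_{i,j}(\bO_{ij}-\bE_{ij})^2 .
\end{equation}
In both cases $|i\alpha|\ge\kappa$. As $|R_i-N(i\alpha)|\le1$, (\ref{trans}) gives
$\bO_{ij}=R_i\,p(j\mid i\alpha)+O(b_n)$. Substituting this in the identity
$\bO_{ij}-\bE_{ij}=T^{-1}\sum_k(R_k\bO_{ij}-R_i\bO_{kj})$, we obtain
\begin{equation}\label{key}
\bO_{ij}-\bE_{ij}
=\sum_k\frac{R_iR_k}{T}\,\Big(p(j\mid i\alpha)-p(j\mid k\alpha)\Big)+O(b_n).
\end{equation}

\medskip\noindent\textit{\textbf{Case I:}} $\eta\ge\kappa$.
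Every term of the sum in (\ref{key}) is zero. By (\ref{size}),
$\hD(\alpha)=O(b_n^2/n)=O(\ell_n)$. The implied constant is nonrandom and $E^\eta$ is
finite, so (\ref{one}) follows.

\medskip\noindent\textit{\textbf{Case II:}} $\eta=\kappa-1$.
For some $\alpha$ and $j$ the probability $p(j\mid i\alpha)$ depends on $i$, since
otherwise the order would be less than $\kappa$. Fix any such $\alpha$ and $j$, and take
the $i$ that maximizes $p(j\mid i\alpha)$. Every term of the sum in (\ref{key}) is then
nonnegative, and at least one is $\asymp n$. So $\bO_{ij}-\bE_{ij}\asymp n$. All the
other differences are $O(n)$, and (\ref{size}) gives $\hD(\alpha)\asymp n$.
\end{proof}

\section{The Best Constant}

Theorem~\ref{main} does not by itself make the estimator of \cite{BGR} consistent,
because that estimator compares the statistic with a fixed threshold. The value of the
constant therefore matters. The proof in \cite{BGR} reports ${\cal L}\le1$, and we shall
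see that this is false for every $\eta\ge\max(\kappa,1)$.

The best constant involves the stationary law, so from now on we use the ergodic
theorem. By (\ref{pos}), the chain has a unique stationary version, which is ergodic and
gives every word $w$ a probability $\varPi(w)>0$. The law of $\mathbb{X}$ is absolutely
continuous with respect to the law of that version. For almost sure statements we may
therefore assume that $\mathbb{X}$ is stationary.

The upper bound comes again from (\ref{mix}), now with $\theta$ close to $1$, together
with the usual finite net argument. For the lower bound alone we quote the theorem of
W.F. Stout \cite{Stout}: if $y_1,y_2,\dots$ is a stationary ergodic sequence of
martingale differences of variance $1$, then a.s.
\begin{equation}\label{stout}
\limsup_{n\to\infty}\frac{y_1+\dots+y_n}{\sqrt{2n\ell_n}}=1.
\end{equation}

\begin{lemma}\label{vector}
Let $Y_t$ be martingale differences in $\mathbb{R}^d$ with $\Vert Y_t\Vert\le c$ for a
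constant $c>0$. Suppose that every unit vector $u$ satisfies
$\limsup_n n^{-1}\sum_{t\le n}\langle u,Y_t\rangle^2\le1$ a.s. Then a.s.
\[
\limsup_{n\to\infty}\frac{\Vert Y_1+\dots+Y_n\Vert}{\sqrt{2n\ell_n}}\le1.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and $\theta>1$, and put $y_t=\langle u,Y_t\rangle$. For large $n$,
choose $k\ge1$ so that $\lambda=\theta^{-k}/c$ satisfies
$\lambda\le\sqrt{2\ell_n/n}<\theta\lambda$. Then $\log k=(1+o(1))\ell_n$ and
$n\lambda^3\to0$. Apply (\ref{mix}) to $\xi_t=y_t/c$ and expand the logarithm to second
order:
\[
\lambda\sum_{t\le n}y_t\le\frac{\lambda^2}{2}\sum_{t\le n}y_t^2+\theta\log k+A+o(1)
\le(1+\theta+o(1))\,\ell_n .
\]
Hence $\limsup_n\sum_{t\le n}y_t/\sqrt{2n\ell_n}\le\theta(1+\theta)/2$ a.s. Letting
$\theta\downarrow1$ along a sequence gives the bound $1$. Finally, if $U$ is a finite
$\varepsilon$-net of the unit sphere, then
$(1-\varepsilon)\Vert z\Vert\le\max_{u\in U}\langle u,z\rangle$ for all $z$. Apply the
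bound to each $u\in U$, and let $\varepsilon\downarrow0$ along a sequence.
\end{proof}

\begin{theorem}\label{sharp}
If $\eta\ge\kappa$, then a.s., for every $\alpha\in E^\eta$,
\begin{equation}\label{exact}
\boxed{\;\limsup_{n\to\infty}\frac{Q_n(\alpha)}{2\ell_n}
=\limsup_{n\to\infty}\frac{\sum_{\beta\in E^\eta}Q_n(\beta)}{2\ell_n}=1.\;}
\end{equation}
Consequently the upper limit in (\ref{one}) equals $1/\varPi(\alpha)$, and the least
possible ${\cal L}$ is $\max_\alpha1/\varPi(\alpha)\ge m^\eta$.
\end{theorem}

\begin{proof}
For a given $\alpha$ put
\[
r_i=\frac{\varPi(i\alpha)}{\varPi(\alpha)},\qquad q_j=p(j\mid\alpha),\qquad
D_{ij}=\bO_{ij}-R_iq_j .
\]
By (\ref{trans}), $D_{ij}=O(b_n)$. By the ergodic theorem, $R_i/T\to r_i$ and
$\bE_{ij}/n\to\varPi(\alpha)r_iq_j$. Therefore
\begin{equation}\label{resid}
\bO_{ij}-\bE_{ij}=D_{ij}-\frac{R_i}{T}\sum_kD_{kj}=D_{ij}-r_i\sum_kD_{kj}+o(b_n).
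\end{equation}
For $t\ge\eta+2$ define $Y_t^\alpha\in\mathbb{R}^{E\times E}$ by
\[
Y_t^\alpha(i,j)=\frac{\one\{X_{t-\eta}^{t-1}=\alpha\}\,
\big(\one\{X_{t-\eta-1}=i\}-r_i\big)\big(\one\{X_t=j\}-q_j\big)}
{\sqrt{\varPi(\alpha)\,r_i\,q_j}},
\]
and let $Y_t^\alpha=0$ for smaller $t$. These are bounded martingale differences, and
the numerators for $t\le n$ add up to $D_{ij}-r_i\sum_kD_{kj}$. So (\ref{resid}) gives
\begin{equation}\label{norm}
Q_n(\alpha)=\frac1n\Big\Vert\sum_{t\le n}Y_t^\alpha\Big\Vert^2+o(\ell_n).
\end{equation}

Given $X_{t-\eta}^{t-1}=\alpha$, the letters $X_{t-\eta-1}$ and $X_t$ are independent,
with laws $r$ and $q$. As in the classical theory of contingency tables, the covariance
matrix of $Y_t^\alpha$ is therefore
\[
\varGamma_\alpha=\big(I-\sqrt r\,\sqrt r^{\,\top}\big)\otimes
\big(I-\sqrt q\,\sqrt q^{\,\top}\big),
\]
where $\sqrt r$ and $\sqrt q$ are the unit vectors with entries $\sqrt{r_i}$ and
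$\sqrt{q_j}$. This is an orthogonal projection of rank $(m-1)^2\ge1$. At each time at
most one of the vectors $Y_t^\alpha$ is nonzero. Hence the covariance $\varGamma$ of
$Y_t=(Y_t^\alpha)_{\alpha\in E^\eta}$ is block diagonal, and is an orthogonal projection
too.

For a unit vector $u$, the ergodic theorem gives
$n^{-1}\sum_{t\le n}\langle u,Y_t\rangle^2\to u^\top\varGamma u\le1$. By
Lemma~\ref{vector} and (\ref{norm}), the second upper limit in (\ref{exact}) is at
most~$1$. Next take a unit vector $v$ in the range of $\varGamma_\alpha$. Then
(\ref{stout}) applies to $\langle v,Y_t^\alpha\rangle$, $t\ge\eta+2$, and by
(\ref{norm}) the first upper limit is at least~$1$. The first does not exceed the
second, so (\ref{exact}) holds. The last assertion follows from (\ref{def}) and
$N(\alpha)/n\to\varPi(\alpha)$.
\end{proof}

The proof in \cite{BGR} replaces an empirical transition probability by its limit. This
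amounts to dropping the term $(R_i/T)\sum_kD_{kj}$ from (\ref{resid}), although it
fluctuates on the same scale $b_n$ as $D_{ij}$. Formula (\ref{key}) accounts for both
terms.

\subsection{Dependency Levels and the Order Estimator}

\begin{definition}[\cite{BGR}]
Let ${\cal P}(x)=P(V\ge x)$, where $V$ has the $\chi^2$ law with $(m-1)^2$ degrees of
freedom. The Local and Global Dependency Levels are
\[
\widehat{LDL}_n(\alpha)=\frac{\hD(\alpha)}{2\ell_n},\qquad
\widehat{GDL}_n(\eta)={\cal P}\bigg(\sum_{\alpha\in E^\eta}\frac{N(\alpha)}{n}\,
\widehat{LDL}_n(\alpha)\bigg).
\]
Given a bound $B\ge\kappa$, let $\sigma_n$ be a point of $\{0,1\}^{B+1}$ nearest to
$(\widehat{GDL}_n(\eta))_{\eta=0}^B$. With $\max\emptyset=-1$, the order estimator
is\footnote{In \cite{BGR} the selected zero of $\sigma_n$ must be followed by a nonzero
entry, printed there as ${\cal P(L)}$ and read here as $1$. This makes a difference only
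when $\sigma_n(B)=0$, and the proof of Corollary~\ref{cons} covers either convention.}
\[
\widehat\kappa_{GDL}=1+\max\{\eta\le B:\sigma_n(\eta)=0\}.
\]
\end{definition}

\begin{corollary}\label{cons}
If $m\ge3$, then a.s.\ $\widehat\kappa_{GDL}=\kappa$ for all large $n$. If $m=2$, then
a.s.\ $\widehat\kappa_{GDL}\ne\kappa$ for infinitely many $n$.
\end{corollary}

\begin{proof}
By (\ref{def}), $\widehat{GDL}_n(\eta)={\cal P}\big(\sum_\alpha Q_n(\alpha)/(2\ell_n)\big)$,
and $\sigma_n(\eta)$ is this number rounded to $0$ or $1$. If $\kappa\ge1$, then
(\ref{two}) and $N(\alpha)\asymp n$ give $\widehat{GDL}_n(\kappa-1)\to0$, so
$\sigma_n(\kappa-1)=0$ eventually. For $\eta\ge\kappa$, Theorem~\ref{sharp} gives
$\liminf_n\widehat{GDL}_n(\eta)={\cal P}(1)$.

\medskip\noindent\textit{\textbf{Case I:}} $m\ge3$.
Comparison with two degrees of freedom gives ${\cal P}(1)\ge e^{-1/2}>1/2$. Eventually
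$\sigma_n(\eta)=1$ for $\kappa\le\eta\le B$, and so $\widehat\kappa_{GDL}=\kappa$.

\medskip\noindent\textit{\textbf{Case II:}} $m=2$.
Now ${\cal P}(1)=0.317\ldots<1/2$. So $\sigma_n(\kappa)=0$ infinitely often, and at those
times $\widehat\kappa_{GDL}\ne\kappa$.
\end{proof}

The case $m\ge3$ uses only the upper bound in (\ref{exact}), so it does not depend on
Stout's theorem.

\section{Conclusion}

The theorem of Baigorri, Gon\c{c}alves and Resende \cite{BGR} is a statement about
orders of magnitude, and it can be proved without identifying any limit. The counting
martingale used by Peres and Shields \cite{PS}, bounded at the scale
$\sqrt{n\log\log n}$, controls both the numerators and the denominators of the
$\chi^2$-divergence, and formula (\ref{key}) separates the two cases.

The stationary law is used only for the best constant. That constant confirms the strong
consistency asserted in \cite{BGR} for three or more states, which covers all the
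simulations reported there, and shows that the assertion fails for two states.

\end{document}
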